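# Strong separoids: implication is undecidable in three variables

Claude

*Autonomous unpublished manuscript*

We study implication between conditional independence statements whose arguments are built from variables by joins and meets. Under Dawid's five separoid axioms this problem is decidable. We show that the sixth axiom, which defines a *strong* separoid, makes it undecidable. This happens for one fixed finite list of premises in three variables, all but two of which are functional dependences between lattice terms. The same list has undecidable consequences for three random variables on a finite probability space, and for variation independence. With two variables the problem is decidable. For ordinary statements, without meets but in any number of variables, we show that no decidable class of finite semi-graphoids lies between the linear ones and those induced by strong separoids.

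**Keywords:** common part, conditional independence, frame, lattice, semi-graphoid, strong separoid, undecidability, variation independence, word problem

## Introduction

Dawid [4] proposed the separoid, with axioms P1–P5, as a common setting for notions of irrelevance. Several of its main models satisfy a further axiom P6, which involves the meet of the underlying lattice. Whatever is derived from P1–P6 holds in all these models at once. We ask how far such derivation can be mechanised, and whether adding rules could make it complete.

Studený [16] showed that probabilistic conditional independence has no finite characterisation by rules of the semi-graphoid kind. Implication was later proved undecidable for database relations by Herrmann [8], and for finite-valued random variables by Li [12] and by Kühne and Yashfe [10]. Yashfe [17] treated limits of entropy functions. These problems have no meets, so the number of variables must grow with the instance. Chen [1] recently proved linear information inequalities undecidable in a large fixed number of variables, by placing the input in the coefficients.

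Modular lattices are special strong separoids, and their word problem is unsolvable [9,13], even with four generators [7]. With three generators they are finite. All the results just cited use properties of particular models, and do not settle derivability from P1–P6.

Our main result, theorem 6.1, gives one fixed list of premises in three variables. No algorithm separates its consequences under P1–P6 from the statements that it fails to imply on a finite uniform probability space. Only two of the premises are other than functional dependences between lattice terms. Neither P6 nor the third variable can be dispensed with.

The paper has three parts. Part I is axiomatic: it constructs a monoid inside a strong separoid, and reduces many independence premises to two. Part II supplies the constructions needed for finite counterexamples. Part III proves the undecidability theorems.

# Part I. Consequences of the axioms

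Section 1 sets up the problem and disposes of its decidable cases. Sections 2 and 3 each rest on a single application of P6.

## 1. The implication problem

A *separoid* on a lattice is a ternary relation $x\perp y\mid z$ with the following properties.

- **P1.** $x\perp y\mid x$.
- **P2.** If $x\perp y\mid z$, then $y\perp x\mid z$.
- **P3.** If $x\perp y\mid z$ and $w\le y$, then $x\perp w\mid z$.
- **P4.** If $x\perp y\mid z$ and $w\le y$, then $x\perp y\mid z\vee w$.
- **P5.** If $x\perp y\mid z$ and $x\perp w\mid y\vee z$, then $x\perp y\vee w\mid z$.

It is *strong* if it also satisfies:

- **P6.** If $z,w\le y$, $x\perp y\mid z$ and $x\perp y\mid w$, then $x\perp y\mid z\wedge w$.

**Definition 1.1.** A *statement* is an expression $s\perp t\mid u$, where $s,t,u$ are lattice terms. An *order statement* is one of the form $s\perp s\mid t$, written $s\preceq t$. For a finite set $\Sigma$ of statements, $\Sigma\vdash\sigma$ means that $\sigma$ is derivable from $\Sigma$ by P1–P6 and the lattice laws.

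The derivable statements form a strong separoid on the free lattice. Hence $\Sigma\vdash\sigma$ holds exactly when every assignment in a strong separoid that satisfies $\Sigma$ also satisfies $\sigma$. Derivations can be effectively enumerated.

We use three facts from [4].

1. In a separoid, $x\perp y\mid z$ is equivalent to $x\vee z\perp y\vee z\mid z$ [4, lemma 1.1].
2. Call a strong separoid *reduced* if its order is antisymmetric and coincides with $\preceq$. Every strong separoid maps onto a reduced one by a lattice homomorphism that preserves and reflects $\perp$ [4, section 2.1].
3. The following are reduced strong separoids [4, sections 4.2, 6, 7.1]:
   - the subspaces of a vector space, where $x\perp y\mid z$ means $(x+z)\cap(y+z)=z$;
   - the functions on a finite set, with probabilistic independence under a strictly positive distribution;
   - the functions on a set, with *variation independence*: given any value of $z$, the range of $(x,y)$ is the product of the ranges of $x$ and $y$.

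Functions are identified when they induce the same partition. Their join is the pair, their meet is the common part of Gács and Körner [5], and $s\preceq t$ says that $s$ is a function of $t$.

### 1.1. Decidable cases

The next argument adapts McKinsey's decision procedure for lattices [14]. For the related database problem, see [2].

**Proposition 1.1.** Implication is decidable in each of the following cases:

(i) P6 is omitted, so that all separoids on lattices are admitted;

(ii) P6 is kept, and all premises are order statements;

(iii) P6 is kept, and there are at most two variables.

*Proof.* It suffices to bound the size of a counterexample.

(i) Identifying equivalent elements, we may take the order to be antisymmetric [4, corollary 1.2]. Let the implication have $N$ subterms. Let $J$ consist of all nonempty joins of their values, together with the meet of all their values. Then $J$ is closed under joins and has a least element, so it is a lattice, with at most $2^N$ elements. Each subterm has the same value in $J$ as before, and $\perp$ restricts to a separoid on $J$.

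(ii) Start from a reduced counterexample and form $J$. Replace $\perp$ by the smaller relation "$x\le z$ or $y\le z$", which plainly satisfies P1–P5. For P6, if $y=z$ or $y=w$ the conclusion is one of the hypotheses, and otherwise $x\le z\wedge w$. Order statements keep their truth values, and the conclusion of the implication still fails.

(iii) Two elements generate a sublattice with at most four elements, and $\perp$ restricts to a strong separoid on it. □

### 1.2. Elementary rules

We shall work in a reduced strong separoid with least element $o$. We write $xy$ for $x\vee y$, with juxtaposition binding more tightly than $\wedge$, and $x\perp y$ for $x\perp y\mid o$.

In lists of premises, $o$ is a variable, and $o\preceq v$ is included for every other variable $v$. By fact 2, and by restriction to the elements above $o$, these conventions lose no generality.

**Lemma 1.2.**

(A) If $x\perp y$, $u\le x$ and $v\le y$, then $xv\perp yu\mid uv$.

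(B) If $x\perp y\mid z$, $w\le xz$ and $w\le yz$, then $w\le z$.

(C) If $x\perp y$, $u\le x$, $w\le x$ and $w\le uy$, then $w\le u$.

(D) If $x\perp y$ and $xy\perp z$, then $x\perp yz$.

*Proof.* For (A), apply P4 on each side and then fact 1. For (B), fact 1, P2 and P3 give $w\perp w\mid z$. For (C), apply (B) to $x\perp y\mid u$. For (D), P2–P4 give $x\perp z\mid y$, and P5 applies. □

## 2. Frames

We use the multiplicative part of von Neumann's coordinatisation, as do the reductions in [8,9,13]. Without modularity, the difficulty is to show that products exist. Yashfe [17] meets the corresponding difficulty for almost entropic polymatroids by a Desargues theorem in rank four. We also work in rank four, and show that P6 suffices.

Indices range over $\{1,2,3,4\}$, and $i,j,k,l$ are distinct.

**Definition 2.1.** Let $a_1,\dots,a_4$ satisfy $a_i\perp a_ja_ka_l$ for every $i$. An *arrow from $i$ to $j$* is an element $r$ with
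$$r\le a_ia_j,\qquad a_i\le ra_j,\qquad r\perp a_j .$$
A *frame* consists of such elements $a_i$, together with arrows $e_{ij}$ from $i$ to $j$ satisfying $e_{ij}=e_{ji}$ and $e_{ik}\le e_{ij}e_{jk}$.

By (D), $a_ia_j\perp a_ka_l$. Applying (D) again, every arrow $r$ from $i$ to $j$ satisfies
$$r\perp a_ja_ka_l. \tag{1}$$

**Lemma 2.1.** Let $T$ be the join of a path of arrows from $i$ to $k$ through distinct indices. If $u\le T$ and $a_i\le ua_k$, then $T\wedge a_ia_k\le u$. In particular, any arrow from $i$ to $k$ below $T$ equals $T\wedge a_ia_k$.

*Proof.* We first show $T\perp a_k$ by induction on the length of the path. For one arrow this is part of the definition. Otherwise write $T=rT'$, where $r$ is the first arrow. Then $a_k\perp T'$ by induction and $a_kT'\perp r$ by (1), so (D) applies.

Now $T\wedge a_ia_k$ lies below both $T$ and $ua_k$. Apply (C). □

**Definition 2.2.** Given a frame, let $M$ be the set of families $g=(g_{ij})$ in which $g_{ij}$ is an arrow from $i$ to $j$ and
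$$g_{ik}\le g_{ij}e_{jk},\qquad g_{ik}\le e_{ij}g_{jk}. \tag{2}$$

**Theorem 2.2.** For $g,h\in M$, the element
$$(g*h)_{ik}=g_{ij}h_{jk}\wedge a_ia_k$$
is an arrow from $i$ to $k$ and does not depend on $j$. Under $*$, the set $M$ is a monoid with identity $e$.

*Proof.* *Existence.* Put $u=g_{ij}h_{jk}$ and $v=g_{il}h_{lk}$. By (2) and $e_{jl}=e_{lj}$ we have $ue_{jl}=ve_{jl}$. Call this element $w$.

By (1), $e_{jl}\perp a_ia_ja_k$. Since $u\le a_ia_ja_k$, (A) gives $a_ia_k\perp w\mid u$. Exchanging $j$ and $l$ gives $a_ia_k\perp w\mid v$. Therefore P6 yields
$$a_ia_k\perp w\mid t,\qquad\text{where } t=u\wedge v. \tag{3}$$

We check the three conditions for $t$ to be an arrow.

- We have $t\le a_ia_ja_k$ and $t\le a_ia_ka_l$. As $a_ia_ja_k\perp a_l$, (C) gives $t\le a_ia_k$.
- From (3) and P2–P4, $a_i\perp w\mid ta_k$. Since $a_i\le ua_k\le wa_k$, (B) gives $a_i\le ta_k$.
- We have $t\le u$, and $u\perp a_k$ by the proof of lemma 2.1. So $t\perp a_k$.

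By lemma 2.1, $t=u\wedge a_ia_k=v\wedge a_ia_k$.

*Closure.* Let $T=g_{il}h_{lj}e_{jk}$. Then $(g*h)_{ik}\le g_{il}h_{lk}\le T$. The element $u'=(g*h)_{ij}e_{jk}$ satisfies $u'\le T$ and $a_i\le u'a_k$. Lemma 2.1 gives $(g*h)_{ik}\le u'$, which is the first half of (2). The second half follows in the same way from $T=e_{ij}g_{jl}h_{lk}$ and $u'=e_{ij}(g*h)_{jk}$.

*Monoid laws.* Both $((f*g)*h)_{ik}$ and $(f*(g*h))_{ik}$ are arrows below $f_{il}g_{lj}h_{jk}$, so they are equal by lemma 2.1. The same lemma and (2) give $g*e=g=e*g$. □

### 2.1. Presentations

Consider a finite monoid presentation whose relations have nonempty sides. Take variables $o$, $a_i$ and $e_{ij}$, and variables $g_{ij}$ for each letter $g$. For nonempty words define terms by
$$[g]_{ik}=g_{ik},\qquad [wg]_{ik}=[w]_{ij}\,g_{jk}\wedge a_ia_k ,$$
where $j$ is the least index other than $i$ and $k$. Let $\Sigma_0$ consist of:

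- the statements that the $a_i$ and $e_{ij}$ form a frame;
- the statements that $(g_{ij})\in M$, for each letter $g$;
- the statements $[v]_{ij}\preceq[v']_{ij}$, for each defining relation $v=v'$.

**Proposition 2.3.** Let $w,w'$ be nonempty words.

(i) If $w=w'$ in the presented monoid, then $\Sigma_0\vdash[w]_{12}\preceq[w']_{12}$.

(ii) If $w\ne w'$ in some finite quotient, then over any field there is an assignment of subspaces of a finite-dimensional space, with $o=0$, that satisfies $\Sigma_0$ but not $[w]_{12}\preceq[w']_{12}$.

*Proof.* (i) Comparable arrows from $i$ to $j$ are equal, by lemma 2.1. So under $\Sigma_0$ the letters give elements of $M$ that satisfy the defining relations, and $[w]$ is the value of $w$ in $M$.

(ii) Let $W$ be the monoid algebra of the finite quotient, with words acting on the right. Let $\iota_1,\dots,\iota_4$ be the coordinate embeddings of $W$ in $W^4$. Put $a_i=\iota_i(W)$, and for each word $v$ put
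$$\Gamma_{ij}(v)=\{\iota_i(\xi)-\iota_j(\xi v):\xi\in W\}.$$
This is an arrow from $i$ to $j$, and $\Gamma_{ik}(vv')\subseteq\Gamma_{ij}(v)+\Gamma_{jk}(v')$.

Take $e_{ij}=\Gamma_{ij}(1)$ and $g_{ij}=\Gamma_{ij}(g)$. The frame conditions and (2) hold, and $[v]_{ij}=\Gamma_{ij}(v)$ by lemma 2.1. Hence $\Sigma_0$ holds. Since $w$ and $w'$ act differently on $1\in W$, we have $\Gamma_{12}(w)\not\subseteq\Gamma_{12}(w')$. □

## 3. Two independence premises

Every member of $\Sigma_0$ is an order statement or has the form $s\perp t$. We now obtain all those of the second kind from just two. One may think of $k$ below as a key, independent both of a plaintext $p$ and of the ciphertext $c$.

**Lemma 3.1.** Suppose that $k\perp p$ and $k\perp c$, and that
$$st\le p,\quad s'\le c,\quad h\le k,\quad t\le ch,\quad sk=s'k,\quad sh\wedge s'h=h. \tag{4}$$
Then $s\perp t$.

*Proof.* Put $w=sk=s'k$. By (A), $ph\perp w\mid sh$ and $ch\perp w\mid s'h$. As $t$ lies below both $ph$ and $ch$, we obtain $t\perp w\mid sh$ and $t\perp w\mid s'h$. Now P6 gives $t\perp w\mid h$. Also $t\perp h$, because $p\perp k$. By P5, $t\perp w$, and so $t\perp s$. □

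Form $\Sigma_1$ from $\Sigma_0$ as follows. Add variables $k,p,c$ and the premises $k\perp p$ and $k\perp c$. Replace each old premise $s\perp t$ by the order statements expressing (4), with new variables $s',h$ for each such premise.

**Corollary 3.2.** Proposition 2.3 holds with $\Sigma_1$ in place of $\Sigma_0$.

*Proof.* Part (i) follows from lemma 3.1.

For (ii), take the assignment already constructed, in a space $V$. Pass to $V\oplus V$, and replace each old subspace $v$ by $v\oplus0$. Let $p=V\oplus0$ and $k=0\oplus V$, and let $c$ be the diagonal. For a premise $s\perp t$, put
$$s'=\{(\xi,\xi):\xi\in s\},\qquad h=0\oplus t .$$
The two independences and the first five conditions in (4) are immediate. For the last, an element of $s'+h$ has the form $(\xi,\xi+\eta)$ with $\xi\in s$ and $\eta\in t$. If it lies in $s\oplus t$, then $\xi\in s\cap t=0$. □

# Part II. Finite constructions

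Section 4 turns a counterexample made of subspaces into one made of three functions. Section 5 provides the presentation to which part I will be applied.

## 4. Three functions

### 4.1. From subspaces to functions

**Lemma 4.1.** The subspace lattice of a finite vector space $V$ embeds in the lattice of functions on $V^*$. Under this embedding, the relation $\perp$ on subspaces agrees with variation independence, and with probabilistic independence under the uniform distribution.

*Proof.* Send $u$ to the restriction map $\omega\mapsto\omega|_u$. Its fibres are the cosets of the annihilator of $u$, so this is a lattice embedding.

Suppose $(x+z)\cap(y+z)=z$. Any two functionals on $x+z$ and $y+z$ that agree on $z$ then have a common extension to $V$, and the number of extensions is constant. This gives both kinds of independence. The converse follows from (B). □

### 4.2. From many functions to three

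Czédli [3, lemma 2.2] encodes four equivalence relations, subject to two inclusions, by lattice terms in three relations on a larger set. We need such an encoding that also respects independence. We give a direct one for any number of functions, using ladders of the kind used by Zádori [18].

Fix $m\ge1$, and define terms in $x,y,z$ by
$$u_0=x\vee y\vee z,\qquad u_{r+1}=\bigl(z\vee(x\wedge u_r)\bigr)\wedge\bigl(z\vee(y\wedge u_r)\bigr),$$
$$t_j=z\wedge\bigl((x\wedge u_j)\vee(y\wedge u_{m+1-j})\bigr)\qquad(1\le j\le m).$$

**Theorem 4.2.** There is a finite set $G$, depending only on $m$, with the following property. For every finite set $\Omega$ there is a lattice embedding $A\mapsto A^\sharp$ of the functions on $\Omega$ into the functions on $\Omega\times G$ such that:

(i) it preserves and reflects variation independence, and probabilistic independence under the uniform distributions;

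(ii) for any $A_1,\dots,A_m$ there are functions $X,Y,Z$ on $\Omega\times G$ with $t_j(X,Y,Z)=A_j^\sharp$ for all $j$.

*Proof.* Identify each function with its equivalence relation. Then $\vee$ becomes intersection, and $\wedge$ becomes the equivalence relation generated by the union, which we denote by $+$.

*The graph.* A *ladder of height $d\ge1$ at a vertex $\eta$* has left vertices $\lambda_0,\dots,\lambda_d$ and right vertices $\rho_0,\dots,\rho_{d+1}$, where $\lambda_0=\rho_0$ and $\rho_{d+1}=\eta$. Its *marked* vertex is $\lambda_d$.

- For $1\le l\le d$, its *rung of level $l$* is the edge $\lambda_l\rho_l$, coloured $z$.
- For $1\le l\le d$, its *cell $l$* is $\{\lambda_{l-1},\rho_{l-1},\lambda_l,\rho_l\}$, with side edges $\lambda_{l-1}\lambda_l$ and $\rho_{l-1}\rho_l$.
- Its *top cell*, numbered $d+1$, is $\{\lambda_d,\rho_d,\eta\}$, with the one side edge $\rho_d\eta$.

The cells are coloured $x$ and $y$ alternately, and each side edge has the colour of its cell.

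Take *hubs* $\eta_1,\dots,\eta_m$, joined to one another by $z$-edges. At $\eta_i$ attach two ladders, using new vertices. The first has height $i$ and top cell coloured $x$. The second has height $m+1-i$ and top cell coloured $y$. Let $G$ be the vertex set, and let $\bar x,\bar y,\bar z$ be the equivalence relations generated by the edges of each colour.

Cells of the same colour are disjoint. Cells of different colours meet in a rung, in a hub, or not at all. A rung of level $l$ lies in cells $l$ and $l+1$ of its ladder, one of each colour.

Let $\theta_r$ be the equivalence relation generated by the rungs of level at most $r$. Every nontrivial class of $\bar x+\theta_r$ lies within an $x$-cell. Moreover:

> (†) An $x$-cell numbered $l$ is a single class of $\bar x+\theta_r$ if $l\le r+1$. Otherwise its left and right vertices form two classes.

The same holds for $y$. No cell contains two hubs, so (†) gives
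$$\bar x\cap\bar y\cap\bar z=\theta_0,\qquad \bigl(\bar z\cap(\bar x+\theta_r)\bigr)+\bigl(\bar z\cap(\bar y+\theta_r)\bigr)=\theta_{r+1}.$$
Thus $u_r(\bar x,\bar y,\bar z)=\theta_r$. From the way in which cells meet, we also have
$$(\bar x+\theta_r)\cap(\bar y+\theta_{r'})\subseteq\bar z\qquad\text{for all }r,r'. \tag{5}$$

*Labels.* Take an equivalence relation on $G$, and label each class by an equivalence relation on $\Omega$. This defines an equivalence relation on $\Omega\times G$: the points $(\omega,g)$ and $(\omega',g')$ are related when $g,g'$ lie in one class and its label relates $\omega,\omega'$. Call the label *trivial* if it is equality.

Relations of this form are closed under both operations. For $\cap$, intersect the classes and their labels. For $+$, add the relations on $G$, and label each resulting class by the sum of the labels of the classes inside it.

Let $A^\sharp$ be $\bar z$ with label $A$ on the class of hubs and trivial labels elsewhere. By the rules just given, $\sharp$ is a lattice embedding.

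Any $C^\sharp$ determines the $\bar z$-class of $g$. Off the hubs it determines $\omega$, and hence every $A^\sharp$. On the hubs, $\omega$ is uniform on $\Omega$, and $A^\sharp,B^\sharp,C^\sharp$ reduce to $A,B,C$. This proves (i).

*The three functions.* Define $X,Y,Z$ as follows, with all unspecified labels trivial.

- $X$ is $\bar x$, with label $A_i$ on the marked vertex of the first ladder at $\eta_i$, for each $i$.
- $Y$ is $\bar y$, with label $A_i$ on the marked vertex of the second ladder at $\eta_i$, for each $i$.
- $Z$ is $\bar z$.

The labelled vertices are singleton classes, by (†) with $r=0$.

The relation $U_r=u_r(X,Y,Z)$ is contained in $Z$, so it is $\theta_r$ with trivial labels. In $X+U_j$, the class carrying $A_i$ lies in the top cell of the first ladder at $\eta_i$. By (†), it contains $\eta_i$ exactly when $i\le j$. In $Y+U_{m+1-j}$, the class carrying $A_i$ lies in the top cell of the second ladder at $\eta_i$. It contains $\eta_i$ exactly when $i\ge j$.

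Distinct top cells meet only at hubs. Hence $(X+U_j)\cap(Y+U_{m+1-j})$ has label $A_j$ at $\eta_j$ and trivial labels elsewhere. By (5), adding $Z$ gives $A_j^\sharp$. This proves (ii). □

## 5. A monoid

Fix disjoint recursively enumerable sets $H_0,H_1\subseteq\mathbb N$ that are *recursively inseparable*: no decidable set contains $H_0$ and is disjoint from $H_1$. The next lemma is a form of Gurevich's theorem [6], based on Post's encoding of machines [15]. We include the proof because we need a single presentation.

**Lemma 5.1.** There are a finite monoid presentation, whose relations have distinct nonempty sides, a letter $\star$, and a computable sequence of words $w_n$ of length at least two, such that:

(i) if $n\in H_0$, then $w_n=\star$ in the monoid;

(ii) if $n\in H_1$, then $w_n\ne\star$ in some finite quotient.

*Proof.* Take a deterministic Turing machine with a one-way tape which, on input $1^n$, halts in state $q_0$ if $n\in H_0$ and in state $q_1$ if $n\in H_1$.

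A *configuration* is a word $\triangleright\alpha q\beta\triangleleft$, where $q$ is a state and $\alpha,\beta$ are words in the tape symbols. The machine is described by rewriting rules, for non-halting states $q$:

- $qa\to bq'$, for a move to the right;
- $dqa\to q'db$, for a move to the left and each tape symbol $d$;
- $q\triangleleft\to q\,\square\,\triangleleft$, where $\square$ is the blank.

At most one rule applies to a configuration, and no rule shortens it. Applied in either direction, the rules take configurations to configurations.

Take these rules as relations. Add a letter $\star$, the relation $q_0=\star$, and the relations $g\star=\star$ and $\star g=\star$ for every letter $g$. Let $w_n$ be the initial configuration for $1^n$. Then (i) is immediate.

For $n\in H_1$, let $K$ be the set of configurations that rewrite to the same final configuration as $w_n$. It is finite, since rewriting never shortens. By determinism, it is closed under the rules in both directions. No member contains $q_0$ or $\star$, so $K$ is closed under all the relations.

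Declare words $v,v'$ equivalent if $\alpha v\beta\in K\Leftrightarrow\alpha v'\beta\in K$ for all words $\alpha,\beta$. This is a congruence containing the relations. It has finite index, because all words that are not factors of members of $K$ are equivalent. It separates $w_n\in K$ from $\star\notin K$. □

# Part III. Undecidability

Section 6 treats lattice terms in three variables. Section 7 treats ordinary conditional independence statements.

## 6. Three variables

**Theorem 6.1.** There are a finite set $\Sigma$ of statements in three variables, and a computable sequence of order statements $\sigma_n$ in the same variables, with the following properties.

(i) Apart from two statements $k\perp p\mid o$ and $k\perp c\mid o$, where $k,p,c,o$ are terms, every member of $\Sigma$ is an order statement.

(ii) If $n\in H_0$, then $\Sigma\vdash\sigma_n$.

(iii) If $n\in H_1$, then some three functions on a finite set satisfy $\Sigma$ and violate $\sigma_n$. They do so both for variation independence and for probabilistic independence under the uniform distribution.

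*Proof.* Form $\Sigma_1$ from the presentation of lemma 5.1. Let $m$ be its number of variables, which does not depend on $n$. Substitute the terms $t_1,\dots,t_m$ of section 4.2 for these variables, both in $\Sigma_1$ and in $[w_n]_{12}\preceq[\star]_{12}$. Call the results $\Sigma$ and $\sigma_n$.

Property (i) holds by construction. Substitution preserves derivability, so (ii) follows from lemma 5.1 and corollary 3.2.

If $n\in H_1$, the same two results give a counterexample by $m$ subspaces over the field with two elements. Lemma 4.1 converts these to $m$ functions on a finite set. Theorem 4.2 then supplies three functions for which each substituted statement has the same truth value as the original. □

**Corollary 6.2.** Let $\mathcal K$ be a class of strong separoids that contains the probabilistic separoid of every finite uniform space, or the variation separoid of every finite set. Then it is undecidable, given $n$, whether $\Sigma$ implies $\sigma_n$ throughout $\mathcal K$.

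*Proof.* The set of such $n$ contains $H_0$ and is disjoint from $H_1$. □

In particular, $\Sigma\vdash\sigma_n$ is undecidable. The corollary also covers completed σ-fields in arbitrary probability spaces, which form strong separoids [4, section 6.1].

**Corollary 6.3.**

(i) No computable function of $n$ bounds the number of symbols in a shortest derivation of $\sigma_n$ from $\Sigma$, when one exists.

(ii) Some $\sigma_n$ follows from $\Sigma$ in every finite strong separoid, but not in every strong separoid.

(iii) No proof system with recursively enumerable theorems is sound and complete for the implications $\Sigma\Rightarrow\sigma_n$ over finite, strictly positive probability spaces.

*Proof.* A bound as in (i) would decide derivability. If (ii) failed, we could decide derivability by searching simultaneously for a derivation and a finite counterexample.

For (iii), given three partitions of a finite set, the existence of a positive distribution making them a counterexample is decidable in the theory of real closed fields. So the invalid implications are recursively enumerable. By corollary 6.2, the valid ones are not. □

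## 7. Semi-graphoids

Let $U$ be finite, and let $f$ be a join homomorphism from $2^U$ into a strong separoid. The semi-graphoid *induced* by $f$ consists of the pairwise disjoint triples $(A,B\mid C)$ with $f(A)\perp f(B)\mid f(C)$ [4, section 3.2]. Call it *$F$-linear* if it is induced by subspaces of a finite-dimensional space over the field $F$, with $f(\emptyset)=0$.

Such triples mention neither meets nor order. To express order, we represent each element as the common part of two others. Li [11] uses common parts for the same purpose with random variables.

**Lemma 7.1.** Suppose that $\hat v\le v$, that $R\perp v\mid\hat v$, and that $x,y,z\le R$. Then:

(a) $x\perp y\mid zv$ if and only if $x\perp y\mid z\hat v$;

(b) $x\perp\hat v\mid z$ implies $x\perp v\mid z$.

*Proof.* By P2–P4, $x\perp v\mid z\hat v$ and $x\perp v\mid yz\hat v$. The first gives (b), by P5. Together they show, by P3–P5, that each side of (a) is equivalent to $x\perp yv\mid z\hat v$. □

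**Theorem 7.2.** From $n$ one can compute a finite set $U_n$, a set $\Pi_n$ of pairwise disjoint triples on $U_n$, and one more such triple $\pi_n$, such that:

(i) if $n\in H_0$, every semi-graphoid on $U_n$ that is induced by a strong separoid and contains $\Pi_n$ also contains $\pi_n$;

(ii) if $n\in H_1$, then for every field $F$ some $F$-linear semi-graphoid contains $\Pi_n$ but not $\pi_n$.

*Proof.* *Removing meets.* Use the presentation of lemma 5.1. Let $L$ consist of the letters and all nonempty prefixes of $w_n$ and of the sides of relations. Take the frame variables $a_i,e_{ij}$, and variables $\langle w\rangle_{ij}$ for $w\in L$. Impose:

- the frame conditions, and the conditions for $\langle w\rangle\in M$;
- $\langle wg\rangle_{ik}\le\langle w\rangle_{ij}\langle g\rangle_{jk}$, whenever $w,wg\in L$ and $g$ is a letter;
- $\langle w\rangle_{ij}\le\langle w'\rangle_{ij}$, for each relation $w=w'$.

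Put $\alpha=\langle w_n\rangle_{12}$, $\beta=a_2$ and $\gamma=\langle\star\rangle_{12}$. By lemma 2.1 and theorem 2.2, the conditions force $\langle wg\rangle=\langle w\rangle*\langle g\rangle$. Hence they force $\alpha=\gamma$ when $n\in H_0$.

Each condition has one of two forms: $\bigvee A\perp\bigvee B$, with $A,B$ disjoint sets of variables, or $v\le\bigvee C$, with $v\notin C$.

*Removing order.* Let $U_n$ contain two copies $v',v''$ of each variable $v$. Put $R_v=U_n\setminus\{v',v''\}$ and $A'=\{v':v\in A\}$. Let $\Pi_n$ consist of:

1. $(R_v,v'\mid v'')$ and $(R_v,v''\mid v')$, for each variable $v$;
2. $(A',B'\mid\emptyset)$, for each condition $\bigvee A\perp\bigvee B$;
3. $(v',v''\mid C')$, for each condition $v\le\bigvee C$.

Let $\pi_n=(\alpha',\beta'\mid\gamma')$.

*Proof of (i).* Work in the reduced separoid above $o=f(\emptyset)$, and suppress $f$. Put $\hat v=v'\wedge v''$. The triples of type 1, fact 1 and P6 give $R_v\perp v'v''\mid\hat v$. So lemma 7.1 applies to $\hat v\le v'$, with $R=R_v$. Note that $\hat u\le u'\le R_v$ for every variable $u\ne v$.

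The triples of type 2 give the independence conditions for the elements $\hat v$, by P2 and P3. A triple of type 3 gives $\hat v\perp\hat v\mid C'$. By lemma 7.1(a), we may replace each $u'\in C'$ in turn by $\hat u$. This gives $\hat v\le\bigvee_{u\in C}\hat u$.

Thus the elements $\hat v$ satisfy all the conditions, and $\hat\alpha=\hat\gamma$. By P1, $\hat\alpha\perp\hat\beta\mid\hat\gamma$. Applying lemma 7.1(a) once and 7.1(b) twice gives $\alpha'\perp\beta'\mid\gamma'$.

*Proof of (ii).* Take the subspaces of proposition 2.3(ii), with $\langle w\rangle_{ij}=\Gamma_{ij}(w)$, and give both copies of each variable its value there. Then $\Pi_n$ holds. Since $\alpha\le a_1a_2=\beta\gamma$, the triple $\pi_n$ would imply $\alpha\le\gamma$ by (B). That inclusion is false. □

**Corollary 7.3.** Fix a field $F$. No decidable class of finite semi-graphoids contains all the $F$-linear ones and consists only of semi-graphoids induced by strong separoids.

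*Proof.* There are finitely many semi-graphoids on $U_n$. Given such a class, we could therefore decide whether all its members on $U_n$ that contain $\Pi_n$ also contain $\pi_n$. This would separate $H_0$ from $H_1$. □

By lemma 4.1, theorem 7.2 recovers the known undecidability of implication for relations [8] and for finite-valued random variables [10,12] from one construction. It shows that the valid instances needed for both can be proved from P1–P6 alone.

## 8. Conclusion

Implication between lattice statements is decidable for separoids, and for strong separoids in two variables. It is undecidable for strong separoids in three variables. For finite probability spaces, no effective addition of sound rules can make the calculus complete, even for one fixed list of premises.

One threshold is not determined here. When arbitrary order statements are allowed as premises, the problem is decidable with no further premise (proposition 1.1) and undecidable with two (theorem 6.1). We do not know whether it is decidable with exactly one.
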